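# An Exclusion Principle for Non-Local Priors on Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collazo and Smith proposed full product and pairwise non-local priors (NLPs) for Chain Event Graph (CEG) selection. The former give each model a single prior but make all its stages interact. The latter involve two stages at a time but change with the comparison being made. We ask how weak the interaction can be when each model has a single smooth prior. Take a fixed tree with positive edge probabilities and florets of $L$ edges. If a model splits a true stage into $k$ pieces, every smooth NLP lowers its Bayes factor, relative to a local prior, by a factor of order at least $n^{E}$. Here $n$ is the sample size and $E$ is the sum of the degrees of the first $k$ monomials in $L-1$ variables. An explicit determinantal prior attains this exponent for all overfitted models at once. The pairwise learning rates can be reproduced by smooth priors exactly when at most $L$ situations are eligible for merging, and by non-smooth priors always. For priors that vanish to higher order we find the least exponent exactly when $L\le3$ or $k\le L$, and within absolute constants when the order or $k$ is large enough relative to $L$.

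**Keywords:** chain event graph, non-local prior, Bayes factor, learning rate, determinantal prior, non-negative polynomial.

## 1 Introduction

A Chain Event Graph describes a discrete process by grouping the situations of an event tree into stages with common transition probabilities (Smith and Anderson (2008)). Selecting a CEG therefore means selecting a partition. This is commonly done by merging two stages at a time under Dirichlet priors (Freeman and Smith (2011)). Such local priors discard superfluous parameters slowly. A non-local prior speeds this up by vanishing wherever a model reduces to a simpler one (Johnson and Rossell (2010)).

Collazo and Smith (2016) brought NLPs to CEGs and met a dilemma. Their full product prior (fp-NLP) contains a distance for every pair of stages. It is coherent, in that each model has one prior, but the evidence for a merger is affected by stages that take no part in it. Their pairwise moment prior (pm-NLP) contains only the distance between the two stages under comparison. This removes the interference and gives up coherence.

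Could a better coherent prior avoid the dilemma? More generally, *what is the smallest penalty that a non-local prior can place on an overfitted CEG?* In regression there is no such difficulty. The submodels are coordinate hyperplanes, and the product moment prior charges the same exponent for every spurious coefficient (Johnson and Rossell (2012)). When $k$ stages coincide, however, $\binom k2$ submodels meet although only $k-1$ mergers are needed.

We answer the question for smooth priors, on a fixed tree with positive probabilities. For quadratic distances, the pm-NLP charges an exponent $k-1$ and the fp-NLP charges $\binom k2$. The least exponent available to a smooth prior is
$$E_d(k)=\sum_{r\ge0}\Big(k-\binom{r+d}{d}\Big)_+,\qquad d=L-1. \tag{1}$$
For fixed $d$ this is of order $k^{1+1/d}$. It is also the least degree of an antisymmetric polynomial in $k$ points of $\mathbb R^d$. So smooth NLPs obey a form of Pauli's exclusion principle, although no symmetry is asked of them.

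The earlier statistical work we know of analyses particular classes of priors. Rossell and Telesca (2017) relate NLP Bayes factors to the posterior mean of the penalty. Petralia et al. (2012) and Fúquene et al. (2019) study distance penalties in mixtures. Xu et al. (2016) and Song et al. (2025) use determinantal priors, and the latter bound the posterior odds of redundant components. Barthelmé and Usevich (2021) show that determinants of suitable smooth kernel matrices vanish to order $2E_d(k)$ as $k$ points coalesce. Our contribution is that no smooth prior can be milder, together with the corresponding theory at higher orders.

The closest lower bounds come from other fields. Larson et al. (2021, Lemma 5.2) show that a non-zero polynomial in $k\ge2(s+1)^d$ points which vanishes when two coincide has degree greater than $s$ in some point. Haiman (2001) describes all polynomials vanishing to a given order on such coincidences in the plane, which is our case $L=3$. Haiman's conjectures for higher dimensions have counterexamples (Ercan (2026)). Our exact bound holds in every dimension, and it uses the non-negativity of a density instead.

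Section 2 sets out the models and priors. Section 3 gives the results, and Section 4 evaluates them on the two examples of Collazo and Smith. We close with a discussion of what remains open. The longer proofs are in the appendices.

## 2 Chain Event Graphs and Their Priors

### 2.1 CEG Modelling

Fix a finite event tree and a set $S$ of $N$ situations that may be merged, each with $L\ge2$ emanating edges. Typically $S$ holds the situations of one variable. The rest of the model is held fixed with an independent prior, so it cancels from all Bayes factors.

Put $d=L-1$. Let $\Theta$ be the set of positive probability vectors of length $L$, viewed as an open subset of $\mathbb R^d$. A *staging* is a partition $U=\{u_1,\dots,u_M\}$ of $S$, with parameter $\pi=(\pi_1,\dots,\pi_M)\in\Theta^M$. We observe $n$ independent units, and $x_{il}$ counts the passages along edge $l$ of stage $u_i$. The likelihood is $\mathcal L(\pi)=\prod_{i,l}\pi_{il}^{x_{il}}$.

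We assume throughout that all true edge probabilities in the tree are positive. The true staging $U^\dagger$ has $J$ stages with distinct vectors $p_1,\dots,p_J$. We study stagings $U$ that refine $U^\dagger$. We write $k_j$ for the number of pieces into which $U$ splits the $j$th true stage, and $\pi^\dagger\in\Theta^M$ for the true parameter.

### 2.2 Non-Local Priors

**Definition 1 (Coherent NLP).** A *coherent NLP of order* $\rho\in\{1,2,\dots\}$ assigns to every staging $U$ a continuous density $q_U$ on $\Theta^M$ such that

* $q_U(\pi)>0$ when $\pi_1,\dots,\pi_M$ are distinct;
* $q_U(\pi)=O(\|\pi_i-\pi_j\|^{2\rho})$ on compact sets, for all $i\neq j$.

It is *smooth* if every $q_U$ is infinitely differentiable. It is a *moment NLP* if every $q_U$ is a polynomial weight times a product of Dirichlet densities.

A smooth density has zero gradient at its zeros. So any smooth family that vanishes exactly on the diagonals $\{\pi_i=\pi_j\}$ has order 1.

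The Euclidean fp-NLP is the moment NLP with weight $\prod_{i<j}\|\pi_i-\pi_j\|^{2\rho}$. The Euclidean pm-NLP compares $U$ with the staging that merges $u_i$ and $u_j$. It gives $U$ the weight $\|\pi_i-\pi_j\|^{2\rho}$ and leaves the merged model with its Dirichlet prior. To compare $U$ with $U^\dagger$ under the pm-NLP, we multiply these Bayes factors along any sequence of mergers from one to the other.

### 2.3 Learning Rates

Write $X_n\asymp_Pa_n$ when $X_n/a_n$ and $a_n/X_n$ are both bounded in probability as $n\to\infty$.

**Lemma 1.** *Let $U$ refine $U^\dagger$, and let $Q(\varepsilon)$ be the prior mass of the ball of radius $\varepsilon$ about $\pi^\dagger$. If $Q(\varepsilon)=O(\varepsilon^\kappa)$ as $\varepsilon\to0$, then the marginal likelihood satisfies $p(x\mid U)/\mathcal L(\pi^\dagger)=O_P(n^{-\kappa/2})$. If $Q(\varepsilon)\asymp\varepsilon^\kappa$, this ratio is $\asymp_Pn^{-\kappa/2}$.*

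*Proof.* See Appendix A.

Under Dirichlet priors the Bayes factor $BF(U,U^\dagger)$ therefore has order $n^{-d(M-J)/2}$. We say that a prior has *penalty* $\nu$ at $(U,\pi^\dagger)$ if
$$BF(U,U^\dagger)\asymp_Pn^{-d(M-J)/2-\nu},$$
and put $\nu=\infty$ if the decay is faster than every power of $n$.

For a smooth coherent NLP, the first non-zero homogeneous term in the Taylor series of $q_U$ at $\pi^\dagger$ is non-negative. If its degree is $m$, then $Q(\varepsilon)\asymp\varepsilon^{dM+m}$. Since $q_{U^\dagger}$ is positive at the truth, Lemma 1 gives
$$\nu=\tfrac12\times(\text{order of vanishing of }q_U\text{ at }\pi^\dagger). \tag{2}$$
This includes the case where both sides are infinite.

## 3 The Least Penalty of a Non-Local Prior

### 3.1 Three Benchmarks

Define the *spanning tree NLP* by multiplying the Dirichlet densities by
$$\min_T\prod_{\{i,j\}\in T}\|\pi_i-\pi_j\|^{2\rho},$$
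where $T$ ranges over the trees with vertex set $\{1,\dots,M\}$. Every pair lies in some tree, so this is a coherent NLP of order $\rho$.

**Lemma 2.** *The Euclidean fp-NLP has penalty $\rho\sum_j\binom{k_j}2$. The Euclidean pm-NLP and the spanning tree NLP both have penalty $\rho\sum_j(k_j-1)$.*

*Proof.* See Appendix A.

So coherence alone is compatible with the pairwise rates. The obstruction comes from smoothness.

### 3.2 The Exclusion Principle

A polynomial in $z_1,\dots,z_k\in\mathbb R^d$ *vanishes to order $m$ on the diagonals* if, for all $i\ne j$, its derivatives of order less than $m$ vanish where $z_i=z_j$. Equivalently, in linear coordinates that include those of $z_i-z_j$, each of its monomials has degree at least $m$ in $z_i-z_j$.

Let $2\mu_{d,\rho}(k)$ be the least degree of a non-zero, *non-negative* polynomial that vanishes to order $2\rho$ on the diagonals. In particular $\mu_{d,\rho}(1)=0$.

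**Theorem 1.** *Every smooth coherent NLP of order $\rho$ has penalty at least $\sum_j\mu_{d,\rho}(k_j)$. There is a single moment NLP of order $\rho$ that attains this value for every true parameter and every refinement of the true staging.*

*Proof.* See Appendix B.

List the monomials in $d$ variables in order of degree, and let $0=r_1\le r_2\le\cdots$ be their degrees. The number $E_d(k)$ in (1) equals $r_1+\dots+r_k$. Hence $E_1(k)=\binom k2$, and $E_d(k)\ge k-1$ with equality exactly when $k\le L$. For fixed $d$,
$$E_d(k)\sim\frac d{d+1}(d!)^{1/d}k^{1+1/d}\qquad(k\to\infty).$$

**Definition 2 (Determinantal NLP).** The *determinantal NLP of order $\rho$* multiplies the Dirichlet densities by $w(\pi)^\rho$, where
$$w(\pi)=\det\big[\langle\pi_i,\pi_j\rangle^{M-1}\big]_{i,j=1}^M$$
and the inner product is that of $\mathbb R^L$.

**Theorem 2 (Exclusion Principle).** *For all $d$ and $k$, $\mu_{d,1}(k)=E_d(k)$. Thus every smooth coherent NLP satisfies*
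$$BF(U,U^\dagger)=O_P\Big(n^{-d(M-J)/2-\sum_jE_d(k_j)}\Big)$$
*whenever $U$ refines $U^\dagger$. The determinantal NLP of order $\rho$ is a moment NLP with penalty exactly $\rho\sum_jE_d(k_j)$. With $\rho=1$ it therefore attains the bound for every true parameter and every refinement.*

*Proof.* See Appendix C.

For $L=2$, $w$ is a constant times a squared Vandermonde determinant, and the determinantal NLP is the Euclidean fp-NLP. So for binary variables no smooth coherent prior has a smaller penalty than the quadratic fp-NLP. For $L\ge3$, the fp-NLP exceeds the minimum as soon as some $k_j\ge3$.

Theorem 2 also measures the interference between stages. Suppose a search merges two of the $k$ current pieces of a true stage. With $\rho=1$, the penalty falls by $1$ under the pm-NLP and by $k-1$ under the fp-NLP. Under the determinantal NLP it falls by $r_k\sim(d!\,k)^{1/d}$.

### 3.3 Priors of Higher Order

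**Theorem 3.** *Let $k\ge2$, and write $\mu=\mu_{d,\rho}(k)$ and $E=E_d(k)$.*

*(a) We have*
$$\max\Big\{E,\ \rho(k-1)+\frac\rho d(E-k+1)\Big\}\le\mu\le\rho E .$$
*Moreover $\mu=\rho E$ if $k\le L$ or $L\le3$.*

*(b) If $\rho\ge d$ or $k\ge12^d$, then*
$$\tfrac1{36}(\rho+d)\,k^{1+1/d}\le\mu\le8(\rho+d)\,k^{1+1/d}.$$

*(c) If $\delta=2\sqrt{\log k/\min(d,\rho)}$ is less than 1, then $\mu\le\lceil\rho(k-1)/(1-\delta)^2\rceil$.*

*Proof.* See Appendices D and E.

In part (b) the order and the dimension add, whereas in the determinantal penalty $\rho E$ they multiply. We can now say when the pairwise rates have a smooth coherent version.

**Corollary 1.** *Fix $\rho$. There is a smooth coherent NLP with the same penalty as the pm-NLP, for every true parameter and every refinement, if and only if $N\le L$.*

*Proof.* If $N\le L$, use the determinantal NLP of order $\rho$.

Conversely, suppose such a prior exists. By (2), $q_U$ vanishes to order $2\rho$ wherever exactly one pair of vectors coincides. These points are dense in each diagonal, so the prior has order $\rho$. Take $J=1$ and let $U$ be the finest staging. If $N>L$ then $E_d(N)>N-1$, and Theorems 1 and 3(a) give a penalty greater than $\rho(N-1)$. ∎

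At high orders, approximate agreement is possible far beyond this range.

**Corollary 2.** *Let $k\to\infty$, with $d$ and $\rho$ depending on $k$ and $\rho/\log k\to\infty$. Then $\mu_{d,\rho}(k)\sim\rho(k-1)$ if and only if $d/\log k\to\infty$.*

*Proof.* Sufficiency follows from parts (a) and (c) of Theorem 3.

Conversely, part (a) gives $E/(k-1)-1=o(d)$. For bounded $d$ the left side diverges, so $d\to\infty$ and $R=\lfloor2E/k\rfloor=o(d)$. At least half of the first $k$ monomials have degree at most $R$. Hence $k/2\le\binom{R+d}d=\exp(o(d))$. ∎

### 3.4 The Cost of a Large Penalty

A large penalty removes spurious stages quickly, but it also hides small real differences. Let $U$ be the finest staging and $U_0$ the staging with one stage. Suppose situation $i$ has true vector $p+h_i\sqrt{(\log n)/n}$, where $p\in\Theta$ and the entries of each $h_i$ sum to zero. The other probabilities in the tree stay fixed. Let $\phi_i$ be the limiting probability of visiting situation $i$, and put
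$$\bar h=\frac{\sum_i\phi_ih_i}{\sum_i\phi_i},\qquad\Lambda=\sum_{i=1}^N\phi_i\sum_{l=1}^L\frac{(h_{il}-\bar h_l)^2}{p_l}.$$

**Theorem 4.** *If a smooth coherent NLP has penalty $\nu\le\infty$ at $(U,(p,\dots,p))$, then in probability*
$$\frac{\log BF(U,U_0)}{\log n}\longrightarrow\frac{\Lambda-d(N-1)}2-\nu.$$

*Proof.* See Appendix F.

By Theorem 2, the value $d(N-1)+2E_d(N)$ is a sharp detection boundary for smooth NLPs. When $\Lambda$ is below it, each of them prefers $U_0$ with probability tending to one. When $\Lambda$ is above it, the determinantal NLP of order 1 prefers $U$. For the quadratic fp-NLP the boundary is $d(N-1)+N(N-1)$.

## 4 Two Examples

Collazo and Smith (2016) analysed a study of childhood hospitalisation and a simulated prison population. Table 1 gives the penalty on the finest staging, from which an agglomerative search starts. For the first study we treat the CEG in their Figure 2 as true. For the second we use the numbers of generating stages in their Table 2. The entries marked $\ge$ hold however the situations are divided among the true stages, because $E_d(k)$ and $\binom k2$ are convex in $k$.

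| Variable | $L$ | $N$ | $J$ | pm-NLP | Least smooth penalty | fp-NLP |
|---|---|---|---|---|---|---|
| Life events | 3 | 4 | 2 | 2 | 2 | 3 |
| Admission | 2 | 12 | 3 | 9 | ≥ 18 | ≥ 18 |
| Network | 3 | 180 | 4 | 176 | ≥ 960 | ≥ 3960 |
| Radicalisation | 2 | 540 | 3 | 537 | ≥ 48330 | ≥ 48330 |

*Table 1: Asymptotic penalties with $\rho=1$.*

For life events, three situations share a stage, and the determinantal prior matches the pairwise rate. For radicalisation, every smooth coherent NLP has at least 90 times the pairwise penalty.

## 5 Conclusions

The dilemma found by Collazo and Smith does not arise from their choice of a product of distances. Once there are more situations than edges, one of coherence, smoothness and the pairwise rates has to be given up. The pm-NLP gives up the first and the spanning tree NLP the second. The determinantal NLP of order 1 gives up the third by the least possible amount.

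We have not found the exact value of $\mu_{d,\rho}(k)$ when $\rho\ge2$, $L\ge4$ and $k>L$. In part of the range $\rho<d$, $k<12^d$, our bounds do not fix even its order of magnitude. The Bayes factor results are for a fixed tree, and their constants are not uniform in its size. We also make no claim that the coherent priors above can be normalised as cheaply as the pm-NLP.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Put $\bar x_i=\sum_lx_{il}$ and $\hat\pi_i=x_i/\bar x_i$. Then $\bar x_i/n$ has a positive limit, $\hat\pi-\pi^\dagger=O_P(n^{-1/2})$, and
$$\mathcal L(\pi)=\mathcal L(\hat\pi)\exp\Big\{-\sum_i\bar x_i\,KL(\hat\pi_i\|\pi_i)\Big\}.$$
Bound the divergence below by Pinsker's inequality and above by the chi-squared divergence. This gives constants $c,C>0$ and a neighbourhood $\mathcal N$ of $\pi^\dagger$ such that, with probability tending to one,
$$\mathbf 1_{\mathcal N}(\pi)\,e^{-Cn\|\pi-\hat\pi\|^2}\le\frac{\mathcal L(\pi)}{\mathcal L(\hat\pi)}\le e^{-cn\|\pi-\hat\pi\|^2}\quad\text{for all }\pi. \tag{3}$$
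In particular $\mathcal L(\hat\pi)\asymp_P\mathcal L(\pi^\dagger)$.

Suppose $\|\hat\pi-\pi^\dagger\|\le R/\sqrt n$, so that $n\|\pi-\hat\pi\|^2\ge\frac n2\|\pi-\pi^\dagger\|^2-R^2$. Integrating (3) over shells about $\pi^\dagger$ gives
$$e^{-C(R+1)^2}Q(n^{-1/2})\le\frac{p(x\mid U)}{\mathcal L(\hat\pi)}\le e^{cR^2}\sum_{s\ge0}e^{-cs^2/2}\,Q\big((s+1)n^{-1/2}\big).$$
Since $Q\le1$, a bound $Q(\varepsilon)=O(\varepsilon^\kappa)$ near zero extends to all $\varepsilon>0$. Both claims follow on taking $R$ large.

**Lemma 2.** The claim for the fp-NLP follows from (2).

For the pm-NLP, every merger on the way to $U^\dagger$ joins two stages with equal true vectors. If the larger model has $M'$ stages, the two ball masses have orders $\varepsilon^{dM'+2\rho}$ and $\varepsilon^{d(M'-1)}$. Each of the $M-J$ steps thus contributes a factor $\asymp_Pn^{-d/2-\rho}$.

For the spanning tree NLP, group the indices $1,\dots,M$ by their true stage. Some tree has $k_j-1$ edges inside group $j$ for every $j$. So the weight is $O(\varepsilon^{2\rho(M-J)})$ on the ball of radius $\varepsilon$. On a fixed fraction of this ball, distances within groups exceed $c\varepsilon$ and distances between groups exceed $c$, for some $c>0$. No tree has more than $M-J$ edges inside groups, so on this set the weight is at least a constant times $\varepsilon^{2\rho(M-J)}$. Now apply Lemma 1. ∎

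## Appendix B: Proof of Theorem 1

**Lower bound.** By (2) we may assume that $q_U$ vanishes to a finite order $m$ at $\pi^\dagger$. Its leading Taylor term
$$F(z)=\lim_{\varepsilon\downarrow0}\varepsilon^{-m}q_U(\pi^\dagger+\varepsilon z)$$
is non-zero and non-negative.

Let $i$ and $i'$ be distinct indices in the same group. All derivatives of $q_U$ of order less than $2\rho$ vanish on $\{\pi_i=\pi_{i'}\}$, and this set contains $\pi^\dagger$. So in coordinates that include $z_i-z_{i'}$, every monomial of $F$ has degree at least $2\rho$ in $z_i-z_{i'}$.

Replace $F$ by its part of lowest degree in the variables of group 1. This part is a limit of positive rescalings of $F$, so it is non-negative, and it keeps the vanishing just described. Repeat with groups $2,\dots,J$. The result is non-zero and homogeneous of some degree $m_j$ in each group $j$, with $\sum_jm_j=m$.

Now fix all groups but the $j$th at values for which the polynomial is not identically zero. The definition of $\mu_{d,\rho}$ gives $m_j\ge2\mu_{d,\rho}(k_j)$. The bound follows from (2).

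**Attainment.** Let $F$ attain the minimum in the definition of $\mu_{d,\rho}(k)$. Choose $a$ so that $F(a,a+z_2-z_1,\dots,a+z_k-z_1)$ is not identically zero, and let $F_k$ be the lowest homogeneous part of this polynomial. Then $F_k$ is non-negative, invariant under common translations, and vanishes to order $2\rho$ on the diagonals. By minimality its degree is $2\mu_{d,\rho}(k)$. Put $F_1=1$ and use the weight
$$\sum_{\mathcal P}\ \prod_{A\in\mathcal P}F_{|A|}\big((\pi_i)_{i\in A}\big)\prod_{\substack{i<i'\\ \text{separated by }\mathcal P}}\|\pi_i-\pi_{i'}\|^{2\rho},$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,M\}$.

Every term is non-negative and vanishes to order $2\rho$ on the diagonals. The term for the partition into singletons is positive off the diagonals. So this weight defines a moment NLP of order $\rho$.

The term for the partition into true groups vanishes at $\pi^\dagger$ to order exactly $2\sum_j\mu_{d,\rho}(k_j)$. The other terms are non-negative, so the sum cannot vanish to a higher order. ∎

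## Appendix C: Proof of Theorem 2

**Lower bound.** Let $F=\sum_ac_az_1^{a_1}\cdots z_k^{a_k}$, with $a_i\in\mathbb N_0^d$, be non-zero, non-negative and zero on the diagonals. Among the exponents with $c_a\ne0$, choose $a$ to maximise the Euclidean quantity $\|a\|^2=\sum_i\|a_i\|^2$.

First, all entries of $a$ are even. This is the usual property of vertices of the Newton polytope of a non-negative polynomial (Reznick (1978)). To check it, note that every other exponent $a'$ of $F$ has $\langle a',a\rangle<\|a\|^2$. Substitute $z_{il}=\sigma_{il}t^{a_{il}}$ with $\sigma_{il}=\pm1$, and let $t\to\infty$. The term with exponent $a$ dominates, so $c_a\prod\sigma_{il}^{a_{il}}>0$ for every choice of signs.

Second, $a_1,\dots,a_k$ are distinct. Suppose that $a_i=a_j$ with $i\ne j$. On setting $z_i=z_j$, the term with exponent $a$ must cancel. So $F$ has another exponent $a'$ that agrees with $a$ outside positions $i,j$ and has $a'_i+a'_j=2a_i$. Write $a'_i=a_i+b$ and $a'_j=a_i-b$, with $b\neq0$. Then $\|a'\|^2=\|a\|^2+2\|b\|^2$, contrary to the choice of $a$.

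Thus $a_1/2,\dots,a_k/2$ are the exponents of $k$ distinct monomials in $d$ variables. Hence $\deg F\ge2E_d(k)$.

**Upper bound.** Let $b_1,\dots,b_k$ be the exponents of the first $k$ monomials, and put $\Delta_k(z)=\det[z_i^{b_s}]_{s,i=1}^k$. This is a non-zero form of degree $E_d(k)$ that vanishes on the diagonals. The polynomial $\Delta_k^{2\rho}$ shows that
$$\mu_{d,\rho}(k)\le\rho E_d(k). \tag{4}$$
Hence $\mu_{d,1}(k)=E_d(k)$, and Theorem 1 gives the bound on the Bayes factor.

**The determinantal prior.** Expand $\langle\pi_i,\pi_j\rangle^{M-1}$ by the multinomial theorem. By the Cauchy–Binet formula, $w$ is a sum, with positive coefficients, of the squares of all $M\times M$ minors of the matrix $[\pi_i^\gamma]$. Here $\gamma$ ranges over the exponents of degree $M-1$ in $L$ variables. So $w$ is non-negative and vanishes to order 2 on the diagonals.

On $\Theta$, the monomials $\pi^\gamma$ span all polynomials of degree at most $M-1$ in $d$ coordinates. For any such polynomials $f_1,\dots,f_M$, the determinant $\det[f_s(\pi_i)]$ is a linear combination of these minors. Hence
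$$\det[f_s(\pi_i)]^2\le C\,w(\pi) \tag{5}$$
for a constant $C$ depending on the $f_s$.

For $j\ne j'$, choose an affine function $\ell_{jj'}$ equal to 1 at $p_j$ and to 0 at $p_{j'}$. Use the $M$ polynomials
$$f_{j,s}(y)=(y-p_j)^{b_s}\prod_{j'\ne j}\ell_{jj'}(y)^{k_{j'}},\qquad1\le j\le J,\quad1\le s\le k_j.$$
Their degrees are at most $M-1$, because $r_s\le k_j-1$.

Evaluate the determinant at $\pi^\dagger+\varepsilon z$, with rows and columns arranged in blocks by group. The permutations that preserve every block contribute
$$\varepsilon^{\sum_jE_d(k_j)}\Big\{\prod_j\Delta_{k_j}(z^{(j)})+O(\varepsilon)\Big\},$$
where $z^{(j)}$ collects the variables of group $j$.

Consider any other permutation. Suppose it matches $t_j$ rows of block $j$ with outside columns. It then matches $t_j$ columns of block $j$ with outside rows. Each departing row removes at most $k_j-1$ powers of $\varepsilon$. Each arriving row has an entry that is $O(\varepsilon^{k_j})$. So the term has order at least $\sum_jE_d(k_j)+\sum_jt_j$, and $\sum_jt_j>0$.

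The determinant therefore vanishes at $\pi^\dagger$ to order exactly $\sum_jE_d(k_j)$. By (5), $w$ vanishes there to order at most $2\sum_jE_d(k_j)$. Taking every $k_j=1$ shows that $w>0$ off the diagonals, so $w^\rho$ defines a moment NLP of order $\rho$. Theorem 1 and the lower bound above show that the order of $w$ is exactly $2\sum_jE_d(k_j)$. Now apply (2). ∎

## Appendix D: Proof of Theorem 3(a)

We use a known bound of Chudnovsky type for the vertices of a hyperplane arrangement, and a specialisation argument that is standard in that subject; see Bocci and Harbourne (2010) and Fouli et al. (2018). We include the proof.

**Lemma 3.** *Take $s\ge d$ hyperplanes in $\mathbb R^d$ such that any $d$ meet in exactly one point and no $d+1$ meet. A non-zero polynomial $f$ that vanishes to order $m$ at these $\binom sd$ points has degree at least $ms/d$.*

*Proof.* Use induction on $d$, and for fixed $d$ on $m$. The cases $d=1$ and $m\le0$ are clear. If $f$ is not identically zero on one of the hyperplanes, restricting to it gives $\deg f\ge m(s-1)/(d-1)\ge ms/d$. Otherwise divide $f$ by the product of the $s$ affine equations. The quotient vanishes to order $m-d$ at each point, so $\deg f-s\ge(m-d)s/d$. ∎

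Let $F\ne0$ be a polynomial in $k\ge2$ points that vanishes to order $m$ on the diagonals. Put $s=r_k+d-1$. There are $\binom sd$ monomials of degree less than $r_k$, so $\binom sd\le k-1$.

Call $(z_1,\dots,z_{k-1})$ *good* if no non-zero polynomial of degree less than $ms/d$ vanishes to order $m$ at all these points. This is a full rank condition on a matrix with polynomial entries. By Lemma 3 it holds for some configuration, so it holds on a dense set.

Choose a good configuration for which $F(z_1,\dots,z_{k-1},\cdot)$ is not identically zero. It follows that $F$ contains a monomial in $z_k$ of degree at least $ms/d$. The coefficient of that monomial is a non-zero polynomial in $k-1$ points, and it vanishes to order $m$ on their diagonals. By induction on $k$,
$$\deg F\ge\frac md\sum_{j=2}^k(r_j+d-1)=\frac md\big\{E+(d-1)(k-1)\big\}. \tag{6}$$

Taking $m=2\rho$ gives the second lower bound in (a). The first is Theorem 2, and the upper bound is (4). The bounds coincide if $d=1$ or $k\le L$.

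For $d=2$ we use Haiman (2001, Corollary 3.8.3). In the ring of complex polynomials in $z_1,\dots,z_k\in\mathbb C^2$, let $I_{ij}$ be the ideal generated by the coordinates of $z_i-z_j$. Let $I$ be the ideal generated by the polynomials that are antisymmetric in the $k$ points. Haiman proves that $\bigcap_{i<j}I_{ij}^m=I^m$ for all $m$. Each monomial of an antisymmetric polynomial has distinct exponents $a_1,\dots,a_k$, and so has degree at least $E$. Hence every non-zero element of $I^{2\rho}$ has degree at least $2\rho E$. ∎

## Appendix E: Proof of Theorem 3(b) and (c)

**Lower bound in (b).** We have $j\le\binom{r_j+d}d\le\{3(r_j+d)/d\}^d$. Taking $d$th roots and summing over $j\le k$ gives
$$E+dk\ge\frac d3\sum_{j=1}^kj^{1/d}\ge\frac d6k^{1+1/d}. \tag{7}$$
The quantity $E+(d-1)(k-1)$ is at least $E$ and at least $dk/2$, so it is at least $(E+dk)/3$. Then (6) and (7) give $\mu\ge\rho k^{1+1/d}/18$. This suffices when $\rho\ge d$.

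If $k\ge12^d$, then (7) also gives $\mu\ge E\ge dk^{1+1/d}/12$. Combining the two bounds gives $(\rho+d)k^{1+1/d}\le30\mu$.

For both upper bounds we find a non-zero polynomial $G$ that vanishes to order $\rho$ on the diagonals. The polynomial $G^2$ then shows that $\mu\le\deg G$.

**Upper bound in (b).** We count dimensions one point at a time, in the manner of the quantum Lovász local lemma (Ambainis et al. (2012)).

Let $V$ be the space of polynomials on $\mathbb R^d$ of degree at most $t$, with dimension $v=\binom{t+d}d$. Let $W_j\subset V^{\otimes j}$ consist of the polynomials in $j$ points that vanish to order $\rho$ on the diagonals. Put $\omega_j=\dim W_j$, so that $\omega_0=1$ and $\omega_1=v$.

For $f\in V\otimes V$, let $Tf$ be the part of $f(z,z+u)$ of degree less than $\rho$ in $u$. The rank $\tau$ of the linear map $T$ satisfies
$$\tau\le\binom{\rho-1+d}d\binom{2t+d}d\le2^dv\binom{\rho-1+d}d.$$

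The space $W_{j+1}$ is the common kernel, inside $W_j\otimes V$, of the $j$ maps that apply $T$ to the factors $i$ and $j+1$, for $i\le j$. Such a map preserves the vanishing among the other $j-1$ points. Its image therefore lies in $(\operatorname{im}T)\otimes W_{j-1}$, and
$$\omega_{j+1}\ge v\,\omega_j-j\tau\,\omega_{j-1}.$$

Suppose that $4k\tau\le v^2$. If $\omega_j\ge(v/2)\omega_{j-1}$ and $j<k$, then
$$\omega_{j+1}\ge(v-2j\tau/v)\,\omega_j\ge(v/2)\,\omega_j.$$
By induction $\omega_k>0$, and so $\mu\le kt$.

Finally choose $t=\lceil2(4k)^{1/d}(\rho+d-1)\rceil-d$. Then $\rho-1\le t\le8(\rho+d)k^{1/d}$, and
$$v\Big/\binom{\rho-1+d}d=\prod_{i=1}^d\frac{t+i}{\rho-1+i}\ge\Big(\frac{t+d}{\rho-1+d}\Big)^d\ge4k\,2^d.$$
So $4k\tau\le v^2$, as required.

**Part (c).** For $k=2$ we have $\mu=\rho$, so let $k\ge3$. Consider forms of degree $t=\lceil\rho(k-1)/(1-\delta)^2\rceil$ in the $D=d(k-1)$ coordinates of $z_2-z_1,\dots,z_k-z_1$.

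For a given pair $i\ne j$, change coordinates so that the first $d$ are those of $z_i-z_j$. Let $X$ be the degree in these $d$ coordinates of a uniformly chosen monomial of degree $t$. The forms that vanish to order $\rho$ on this diagonal make up a subspace whose codimension is a fraction $P(X<\rho)$ of the total dimension.

A uniformly chosen monomial has the Dirichlet-multinomial law with all parameters equal to 1. So we may take $X\mid B\sim\text{Binomial}(t,B)$ with $B\sim\text{Beta}(d,D-d)$. For $0<\beta<1$, Dasgupta and Gupta (2003, Lemma 2.2) give
$$P(B\le\beta d/D)\le\exp\{d(1-\beta+\log\beta)\}.$$
With $\beta=1-\delta$, the right side is at most $e^{-d\delta^2/2}\le k^{-2}$.

Outside this event $(1-\delta)tB>\rho$. The binomial Chernoff bound then gives
$$P(X<\rho\mid B)\le e^{-\delta^2tB/2}\le e^{-\delta^2\rho/2}\le k^{-2}.$$
Hence $\binom k2P(X<\rho)<1$. The codimensions of the $\binom k2$ subspaces sum to less than the total dimension, so the subspaces share a non-zero form. Thus $\mu\le t$. ∎

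## Appendix F: Proof of Theorem 4

Write $\mathbf p=(p,\dots,p)$ and $y=\sqrt n(\hat\pi-\mathbf p)$, so that $y=h\sqrt{\log n}+O_P(1)$. The bounds (3) hold for both models, with neighbourhoods of $\mathbf p$ and $p$. Let $\hat p$ be the pooled estimate under $U_0$. Since $q_{U_0}$ is continuous and positive at $p$,
$$p(x\mid U_0)\asymp_P\mathcal L(\hat p,\dots,\hat p)\,n^{-d/2}.$$
A second order expansion of the divergence gives
$$\log\frac{\mathcal L(\hat\pi)}{\mathcal L(\hat p,\dots,\hat p)}=\sum_i\bar x_i\,KL(\hat\pi_i\|\hat p)=\{\Lambda/2+o_P(1)\}\log n.$$
Suppose first that $\nu<\infty$, and put $\kappa=dN+2\nu$. It remains to show that $p(x\mid U)/\mathcal L(\hat\pi)=n^{-\kappa/2+o_P(1)}$.

For the upper bound, the ball of radius $(s+1)/\sqrt n$ about $\hat\pi$ has prior mass $O\big(n^{-\kappa/2}(s+1+\|y\|)^\kappa\big)$. Summing (3) over shells about $\hat\pi$ bounds the ratio by $O_P\big(n^{-\kappa/2}(\log n)^{\kappa/2}\big)$.

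For the lower bound, let $F\ge0$ be the leading Taylor term of $q_U$ at $\mathbf p$. The ball of radius $n^{-1/2}$ about $\hat\pi$ has prior mass
$$n^{-\kappa/2}\Big\{\int_{\|z\|\le1}F(y+z)\,dz+o_P(1)\Big\}.$$
For every $y$, the polynomial $F(y+\cdot)$ has top degree part $F$. All norms on the polynomials of degree at most $2\nu$ are equivalent, so the integral is bounded away from zero uniformly in $y$. The lower bound now follows from (3).

If $\nu=\infty$, the upper bound holds for every $\kappa$, and the limit is $-\infty$. ∎
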